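# LOWER BOUNDS AND EXACT SAMPLING RATES FOR A CLASS OF RISK-AVERSE MULTISTAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the stability estimates of Jiang, Chen and Hu for $T$-stage programs with $p$th order lower partial moment (LPM) objectives can be improved, and how accurate any scenario-based method for these programs can be. We assume $p>1$, a convex first-stage set, bounded feasible sets, and fixed, relatively complete recourse. The data have conditional $L_r$ norms, $pT<r\le\infty$, that grow at most linearly in the history. Put
$$\gamma_*=\max\Big\{\frac{r}{r-pT},\;2-2^{2-T}\,\frac{r-4p}{r-2p}\Big\}.$$
We construct a program with at most two decision variables per stage on which every method using $N$ conditional samples has worst-case excess risk at least of order $N^{-1/\gamma_*}$. This order is attained for every fixed program, without logarithmic factors. The first term of $\gamma_*$ corresponds to a sharp second-order stability estimate, which we also prove. The second reflects the cost of learning nested conditional distributions. For bounded data it gives the rates $N^{-1},N^{-2/3},N^{-4/7},\dots$ for $T=2,3,4,\dots$. Finally, an example shows that the second-order estimate fails for distributionally robust counterparts with total variation balls.

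## 1. Introduction

Multistage stochastic programs are usually solved on a scenario tree, and stability analysis measures what is lost in passing to the tree. For risk-neutral linear models, see Heitsch, Römisch and Strugarek [6] and Küchler [9]. Jiang, Chen and Hu [8] considered risk-averse models in which the loss at each stage is measured by a $p$th order LPM. Assuming moments of order $pT+1$, they bounded the change of the optimal value by powers of total variation distances, the smallest power being $1/(pT+1)$. They then extended this bound to a distributionally robust counterpart.

Their estimates treat $p=1$ and $p>1$ alike. For $p>1$, however, the LPM loss has curvature. It need not be strongly convex in the decision, but it is exp-concave on bounded sets. In static problems this property improves the excess risk from order $N^{-1/2}$ to order $N^{-1}$ in the sample size $N$, see [5, 12]. We ask how much of this gain survives in the multistage model of [8].

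We use the standard setting in which the data process is accessible by conditional sampling. To reach accuracy $\varepsilon$, the classical estimate for the sample average approximation requires about $\varepsilon^{-2(T-1)}$ scenarios [15]. The method of Lan and Zhou [10] uses $O(\varepsilon^{-4})$ scenarios for three stages, and $O(\varepsilon^{-2})$ under strong convexity. Both exponents grow linearly with $T$. Zhang and Jaillet [17] improve the dependence on $T$ at moderate accuracy.

Multilevel Monte Carlo [4] estimates repeatedly nested expectations at cost close to $\varepsilon^{-2}$, see Syed and Wang [16] and Şen, Hu and Kuhn [14]. For smooth, strongly convex problems with one nested expectation, it reaches cost close to $\varepsilon^{-1}$ [7]. Constraints make the recourse functions in [8] nonsmooth. For such programs with $T\ge3$, we know of no published bound with an exponent below two, and of no matching lower bound.

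This paper makes three contributions, all for $p>1$ and under Assumptions 2.1 and 2.2 below.

Firstly, we prove a second-order stability estimate under moments of order $r>pT$. It has the sharp exponent $1-pT/r$ in a divergence that can be of the order of the squared total variation distance. For every $T$, it suggests the sampling rate $N^{-(1-pT/r)}$.

Secondly, and mainly, we determine the true worst-case rate over processes satisfying the conditional moment bound (3). It is $N^{-1/\gamma_*}$, where
$$\gamma_*=\max\Big\{\frac{r}{r-pT},\;2-2^{2-T}\,\frac{r-4p}{r-2p}\Big\}\tag{1}$$
and both fractions equal one for $r=\infty$. The lower bound (Theorem 3.2) covers all adaptive randomized methods, including scenario trees and ambiguity sets built from samples. The upper bound (Theorem 4.2) holds for every fixed program, with a constant that depends on the program and its dimension. At the moment order $r=pT+1$ of [8], the rate is exactly $N^{-1/(pT+1)}$. For $T\ge3$ and large $r$, the rate suggested by stability is unattainable.

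Finally, we show that for the distributionally robust counterpart with total variation balls, no method beats $N^{-1/2}$ in general, whatever the value of $p$.

We write $\|\cdot\|$ for the Euclidean norm, $\xi^t=(\xi_1,\dots,\xi_t)$ and $R_t=\max\{1,\|\xi_1\|,\dots,\|\xi_t\|\}$. For a convex function $g$, put
$$\Delta g(y,y')=g(y)-g(y'),\qquad Jg(y,y')=g(y)+g(y')-2g\Big(\frac{y+y'}2\Big)\ge0 .$$
Positive constants $c,C$ may change from line to line. They may depend on the program and the moment bounds, but never on the particular law, history, decisions, accuracy or sample size.

Section 2 presents the model. Section 3 contains the stability estimate and the lower bounds, and Section 4 shows that these bounds are attained. Section 5 treats the robust counterpart, and Section 6 concludes.

## 2. Models and preliminaries

### 2.1. Models

Fix $T\ge2$, $p>1$ and $r\in(pT,\infty]$. The data $\xi_t$ take values in known closed sets $\Xi_t\subseteq\mathbb R^s$, with $\Xi_1=\{0\}$. Put $\Xi^t=\Xi_1\times\dots\times\Xi_t$. As in [8], the decisions satisfy $x_1\in X_1$ and
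$$x_t\in X_t(x_{t-1},\xi_t)=\{y\in\mathbb R^n: A_{t,0}\,y+A_{t,1}(\xi_t)x_{t-1}\le h_t(\xi_t)\},\qquad t=2,\dots,T.$$
The losses are
$$\ell_1(y)=\langle c_1,y\rangle,\qquad \ell_t(y,\xi_t)=\big(\langle c_t(\xi_t),y\rangle-\eta_t\big)_+^p\quad(t\ge2).$$
Here $A_{t,1}$, $h_t$ and $c_t$ are affine, and the $\eta_t$ are given targets. We call these objects the *program*. The law $\mathbb P$ of the data is not part of the program.

A *policy* is a sequence of Borel maps $x_t(\xi^t)$ that is feasible along every path. The model is
$$v(\mathbb P)=\inf_x\Phi_{\mathbb P}(x),\qquad \Phi_{\mathbb P}(x)=\ell_1(x_1)+\sum_{t=2}^T\mathbb E_{\mathbb P}\big[\ell_t(x_t,\xi_t)\big].\tag{2}$$
The *excess risk* of a policy is $\mathcal E_{\mathbb P}(x)=\Phi_{\mathbb P}(x)-v(\mathbb P)$. Let $D_t(\xi^t)$ be the set of decisions $x_t$ reachable along $\xi^t$, with $D_1=X_1$.

**Assumption 2.1.** The set $X_1$ is nonempty, convex and compact. Moreover, $X_t(x,\xi_t)\ne\emptyset$ for all $t\ge2$, $\xi^t\in\Xi^t$ and $x\in D_{t-1}(\xi^{t-1})$.

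**Assumption 2.2.** For $t\ge2$, the origin is interior to the convex hull of the rows of $A_{t,0}$.

Assumption 2.2 is taken from [8] and says that the feasible polyhedra are bounded. Both assumptions are in force from now on. They make each $D_t(\xi^t)$ convex and compact.

Fix $\Lambda\ge2$. Let $\mathcal M_r$ be the class of laws, given by Borel transition kernels, such that
$$\mathbb E\big[R_t^r\mid\xi^{t-1}\big]^{1/r}\le\Lambda R_{t-1}\qquad\text{for all }\xi^{t-1}\in\Xi^{t-1},\ t=2,\dots,T.\tag{3}$$
For $r=\infty$, the left side is the conditional essential supremum. For suitable $\Lambda$, this class contains any given bounded process, or any given autoregressive process with innovations in $L_r$. No continuity of the kernels is required.

The dynamic programming equations are $W_T=0$, $G_t=\ell_t+W_t$ and
$$V_t(x,\xi^t)=\min_{y\in X_t(x,\xi_t)}G_t(y,\xi^t),\qquad W_{t-1}(x,\xi^{t-1})=\mathbb E\big[V_t(x,\xi^t)\mid\xi^{t-1}\big].$$
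As usual, these functions are measurable, and are convex and lower semicontinuous in the decision on the reachable sets. Also, $v(\mathbb P)=\min_{X_1}G_1$.

**Definition 2.3** (sampling method). A *call* names a history $\xi^{t-1}$ and returns a fresh sample from the conditional law of $\xi_t$. A *sampling method* knows the program, $r$ and $\Lambda$. It makes calls adaptively, possibly at random, and then outputs $\hat x_1\in X_1$. Its *cost* is its expected number of calls. Define
$$\mathcal R(N)=\inf\ \sup_{\mathbb P\in\mathcal M_r}\mathbb E\big[G_1(\hat x_1)-v(\mathbb P)\big],$$
where the infimum is over methods of cost at most $N$ under every $\mathbb P\in\mathcal M_r$.

### 2.2. Preliminaries

We first record how $\Delta$ and $J$ behave under partial minimization.

**Lemma 2.4.** Let $g$ be convex and lower semicontinuous. Let $Y$ be a multifunction with compact convex graph and nonempty values in the domain of $g$, and put $\bar g(x)=\min_{Y(x)}g$. For $y\in Y(x)$ and $y'\in Y(x')$, let $d=g(y)-\bar g(x)+g(y')-\bar g(x')$. Then
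$$|\Delta g(y,y')-\Delta\bar g(x,x')|\le d,\qquad Jg(y,y')\le J\bar g(x,x')+d.$$

*Proof.* The first inequality is immediate. The second holds because $(y+y')/2\in Y((x+x')/2)$. ∎

The size of the remaining losses at a node is described by the known quantities
$$S_1=1,\qquad S_t=\big(R_2\cdots R_t\cdot R_t^{\,T-t+1}\big)^p\quad(t\ge2).$$
They satisfy $S_t\le S_T\le R_T^{pT}$ and $S_t/S_{t-1}=(R_t/R_{t-1})^{p(T-t+2)}$. Put
$$q_t=\frac r{p(T-t+2)}>1,\qquad \theta_t=\frac{q_t}{q_t-1}=\frac r{r-p(T-t+2)},$$
with $\theta_t=1$ if $r=\infty$. By (3),
$$\mathbb E\big[(S_t/S_{t-1})^{q_t}\mid\xi^{t-1}\big]^{1/q_t}\le\Lambda^{pT}.\tag{4}$$

**Proposition 1.** Let $t\ge2$ and fix $\xi^t$. On its reachable set, the function $g=\ell_t$ satisfies
$$0\le g\le CS_t,\qquad (\Delta g)^2\le CS_t\,Jg.\tag{5}$$
If $\mathbb P\in\mathcal M_r$, the same holds for $W_t$, $G_t$ and $V_t$.

*Proof.* By Assumption 2.2, $c\|y\|\le\max_i(A_{t,0}y)_i$ for all $y$. Hence $\|x_t\|\le CR_t\max\{1,\|x_{t-1}\|\}$, as in [8, Proposition 2]. It follows that $\|x_t\|\le CR_2\cdots R_t$ and $\ell_t\le B:=CS_t$.

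Let $\alpha=(p-1)/(pB)$. Differentiation shows that $z\mapsto\exp(-\alpha z^p)$ is nonincreasing and concave on $[0,B^{1/p}]$. Thus $\exp(-\alpha\ell_t)$ is concave on $D_t(\xi^t)$. Its midpoint inequality reads
$$\exp(\alpha J\ell_t/2)\ge\cosh(\alpha\Delta\ell_t/2).$$
Since $\log\cosh z\ge z^2/4$ for $|z|\le1$, we get $(\Delta\ell_t)^2\le8J\ell_t/\alpha$. This proves (5) for $\ell_t$.

The rest follows by backward induction. Property (5) is preserved by sums, with a larger constant. It passes from $G_t$ to $V_t$ by Lemma 2.4 with $d=0$. Finally, (4) gives $W_{t-1}\le CS_{t-1}$ and, with the Cauchy–Schwarz inequality,
$$(\Delta W_{t-1})^2\le C\,\mathbb E[S_t\mid\xi^{t-1}]\;\mathbb E[JV_t\mid\xi^{t-1}]\le CS_{t-1}\,JW_{t-1}.\qquad∎$$

## 3. Stability of model (2) and lower bounds

### 3.1. A second-order stability estimate

For laws $\mathbb P,\mathbb Q$ on $\Xi^T$, let $\mu=\mathbb P+\mathbb Q$ and $f=d(\mathbb P-\mathbb Q)/d\mu\in[-1,1]$. The total variation distance and the triangular discrimination are
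$$\mathbb D_{TV}=\int|f|\,d\mu,\qquad\mathbb D_\triangle=\int f^2\,d\mu .$$
They satisfy $\mathbb D_{TV}^2/2\le\mathbb D_\triangle\le\mathbb D_{TV}$. The next proof adapts the usual argument for fast rates under exp-concavity, see [12].

**Theorem 3.1.** Suppose that $\|R_T\|_{L_r}\le\Gamma$ under both $\mathbb P$ and $\mathbb Q$. Then every policy $y$ satisfies
$$\mathcal E_{\mathbb P}(y)\le3\,\mathcal E_{\mathbb Q}(y)+C\,\mathbb D_\triangle(\mathbb P,\mathbb Q)^{1-pT/r}.$$

*Proof.* Let $x$ be another policy. Put
$$D=\sum_{t\ge2}\Delta\ell_t(y_t,x_t),\qquad J=\sum_{t\ge2}J\ell_t(y_t,x_t),$$
$$A=\mathcal E_{\mathbb P}(y)+\mathcal E_{\mathbb Q}(x),\qquad a=\mathcal E_{\mathbb P}(x)+\mathcal E_{\mathbb Q}(y).$$
Then $A-a=\int Df\,d\mu$. Since $(x+y)/2$ is a policy, $\int J\,d\mu\le A+a$.

Proposition 1 gives $D^2\le CR_T^{pT}J$, and hence $|Df|\le J/2+CR_T^{pT}f^2$. Integrating and rearranging,
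$$A\le3a+C\int R_T^{pT}f^2\,d\mu\le3a+C\,\mathbb D_\triangle^{1-pT/r}.$$
The last step uses Hölder's inequality and $|f|\le1$. Now let $\mathcal E_{\mathbb P}(x)\to0$. ∎

**Remark 1.** If $y$ is optimal under $\mathbb Q$, the theorem says that
$$0\le v(\mathbb Q)+\int\sum_{t\ge2}\ell_t(y_t,\xi_t)\,d(\mathbb P-\mathbb Q)-v(\mathbb P)\le C\,\mathbb D_\triangle^{1-pT/r}.$$
For $r=pT+1$, this remainder has the exponent of [8, Theorem 3.2], with $\mathbb D_\triangle$ in place of $\mathbb D_{TV}$.

If $\mathbb P$ has $k$ atoms and $\mathbb Q$ is the empirical law of $N$ independent paths, then $\mathbb E\,\mathbb D_\triangle\le k/N$. This suggests the rate $N^{-(1-pT/r)}$ for every horizon. The question is whether that rate holds uniformly in $k$.

### 3.2. A rare event at the second stage

**Example 1.** Let $n=1$, $X_1=[-1,1]$ and $c_1=0$. For $t\ge2$, let $\xi_t=(\alpha_t,\beta_t,\chi_t)\in\Xi_t=\mathbb R^3$ and
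$$x_t=\alpha_tx_{t-1}+\beta_t,\qquad \ell_t=(\chi_tx_t)_+^p .$$
Writing each equation as two inequalities, we obtain a program that satisfies Assumptions 2.1 and 2.2.

**Proposition 2.** In Example 1, $\mathcal R(N)\ge cN^{-(1-pT/r)}$ for all $N\ge1$. Moreover, the exponent in Theorem 3.1 cannot be increased.

*Proof.* For $\pi\in(0,1)$ put $R=\pi^{-1/r}$. For $\sigma=\pm1$, define $\mathbb P_\sigma$ as follows. With probability $\pi$ let $\xi_2=R(-\sigma/2,1/2,1)$, and otherwise let $\xi_2=0$. For $t\ge3$, let $\xi_t=R(1,0,1)$ if $\|\xi_{t-1}\|\ge R$, and $\xi_t=0$ otherwise. Since $1+(3/2)^r\le2^r$ for $2\le r<\infty$, both laws belong to $\mathcal M_r$ and have $\|R_T\|_{L_r}\le2$. This is also clear for $r=\infty$.

Under $\mathbb P_\sigma$ the optimal value is $0$, attained at $x_1=\sigma$. The loss at the last stage gives
$$G_1(x_1)\ge\pi^{1-pT/r}\Big(\frac{1-\sigma x_1}2\Big)^p.$$
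Thus the optimal policy for $\mathbb P_{-1}$ has excess risk at least $\pi^{1-pT/r}$ under $\mathbb P_{1}$, while $\mathbb D_\triangle(\mathbb P_1,\mathbb P_{-1})=2\pi$. This proves the second assertion.

Now take $\pi=1/(4N)$ and a uniform random $\sigma$. A method of cost $N$ draws a nonzero $\xi_2$ with probability at most $1/4$. On the complementary event, its output is independent of $\sigma$. By convexity, its expected excess risk is at least $\frac34\,2^{-p}\pi^{1-pT/r}$. ∎

### 3.3. Hidden signs at the intermediate stages

In our main example, a position $u_t$ is adjusted at a proportional cost. The correct position at each node is a hidden sign, which is only weakly correlated with the signs of the node's children.

**Example 2.** Let $x_t=(u_t,w_t)\in\mathbb R^2$, $X_1=[-1,1]\times\{0\}$ and $c_1=0$. Again let $\xi_t=(\alpha_t,\beta_t,\chi_t)\in\Xi_t=\mathbb R^3$. For $2\le t\le T-1$, set
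$$|u_t|\le1,\qquad|u_t-u_{t-1}|\le w_t\le2,\qquad\ell_t=(1+\alpha_tw_t/p)_+^p .$$
At the last stage, set
$$u_T=\alpha_Tu_{T-1}+\beta_T,\qquad w_T=0,\qquad \ell_T=(\chi_Tu_T)_+^p.$$
This program satisfies Assumptions 2.1 and 2.2 and does not depend on $N$.

**Proposition 3.** In Example 2, $\mathcal R(N)\ge cN^{-1/\gamma}$ for all $N\ge1$, where $\gamma=2-2^{2-T}(2-\theta_T)$.

*Proof.* We construct a random finitely supported law in $\mathcal M_r$ and bound the average excess risk from below.

*Step 1: parameters.* Put $\omega=1/\theta_T=1-2p/r$. Define $\pi\in(0,1)$ by
$$\pi^{1+\omega(2^{T-1}-2)}=\frac1{3N},$$
and let $R=\pi^{-1/r}$. Set
$$a_T=\frac1{16},\qquad a_{T-1}=\frac{\pi^\omega}{256},\qquad a_{t-1}=a_t^2\quad(2\le t\le T-1).$$
Finally, let $\lambda_t=8a_t$ and $H=\prod_{t=2}^{T-1}\lambda_t$, where an empty product equals one. For $2\le t\le T-1$ we have $\lambda_t\le\pi^{\omega2^{T-1-t}}$. Also, $\gamma\,\omega2^{T-2}=1+\omega(2^{T-1}-2)$. Therefore
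$$\pi H^2N\le\frac13,\qquad a_1=\Big(\frac{\pi^\omega}{256}\Big)^{2^{T-2}}=cN^{-1/\gamma}.\tag{6}$$

*Step 2: the random law.* Let $L$ be a large integer. For $2\le t\le T-1$, let $\xi_t$ be uniform on
$$\{(a_t,\,i/(2L),\,0):1\le i\le L\},$$
independently of the past. The possible histories form a tree with $L$ branches at each node before stage $T-1$.

Give each node $\nu$ a random sign $\sigma_\nu$. The root sign $\sigma_o$ is uniform. A node of stage $t\ge2$ has the sign of its parent, multiplied by an independent sign of mean $\lambda_t$.

At a node $\nu$ of stage $T-1$, let $\xi_T=0$ with probability $1-\pi$. Otherwise, draw a sign $b$ of mean $\sigma_\nu/2$ and put
$$\xi_T=R\,\big(-ba_T/p,\ 1+a_T/p,\ 1\big).$$
At histories outside the tree, let $\xi_T=0$. We have $\|\xi_t\|\le1$ for $t<T$, and $\|\xi_T\|\le3R/2$. As in Proposition 2, every configuration of signs therefore defines a law in $\mathcal M_r$.

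For a node $\nu$ of stage $t-1\le T-2$, let $m_\nu$ be the average of $\sigma_\nu\sigma_{\nu'}$ over its children $\nu'$. Call a configuration *regular* if $m_\nu\ge4a_t$ at all such nodes. By Hoeffding's inequality, a given node violates this with probability at most $\exp(-8La_t^2)$. There are at most $TL^T$ nodes. We can therefore fix $L$ so that the configuration is regular with probability at least $11/12$.

*Step 3: solution for a regular configuration.* Put $\varphi(y)=(1+y/p)^p$. On $[0,1]$ we have $1\le\varphi'(y)\le e^y\le1+2y$. For $|z|\le1$, define
$$\psi_{a,m}(z)=\frac{1+m}2\,\varphi\big(a(1-z)\big)+\frac{1-m}2\,\varphi\big(a(1+z)\big).$$
If $0<a\le1/16$ and $4a\le m\le1$, then
$$\psi_{a,m}'(z)\le a\Big(-\frac{1+m}2+\frac{1-m}2(1+4a)\Big)\le a(2a-m)\le-2a^2.\tag{7}$$

We claim that at each node $\nu$ of stage $t\le T-1$, the function $W_t$ depends only on $z=\sigma_\nu u_t$ and has derivative at most $-2a_t$ in $z$.

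For $t=T-1$ we have $W_{T-1}=\pi R^{2p}\psi_{a_T,1/2}(z)$ and $\pi R^{2p}=\pi^\omega$. So (7) gives the claim.

Suppose that the claim holds at a stage $t\ge2$. With the best choice of $w_t$, the loss at that stage is $\varphi(a_t|u_t-u_{t-1}|)$. Its Lipschitz constant in $u_t$ is at most $a_t(1+4a_t)<2a_t$. Hence $u_t=\sigma_\nu$ is optimal for every $u_{t-1}$, and
$$V_t=\varphi\big(a_t(1-\sigma_\nu u_{t-1})\big)+\text{const}.$$
Averaging over the children of a node $\bar\nu$ gives $W_{t-1}=\psi_{a_t,m_{\bar\nu}}(\sigma_{\bar\nu}u_{t-1})+\text{const}$. By (7) and $a_t^2=a_{t-1}$, the claim holds at stage $t-1$.

At the root we conclude that
$$G_1(x_1)-v(\mathbb P)\ge2a_1(1-\sigma_ou_1).\tag{8}$$

*Step 4: the information in one call.* Fix a method of cost at most $N$, and let $\tau$ be its number of calls. Let $\mathcal H_k$ be generated by its internal randomness and the first $\min\{k,\tau\}$ answers. Consider the bounded martingale $M_k=\mathbb E[\sigma_o\mid\mathcal H_k]$, which starts at $0$. It can change only when a call at a node $\nu$ of stage $T-1$ returns a nonzero answer. Given such a call, this happens with probability $\pi$, independently of the signs.

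By Bayes' formula, the law of the signs given $\mathcal H_k$ is proportional to their prior law times a product of positive factors, each depending on one sign. Consequently, the signs along the path from the root to $\nu$ still form a Markov chain. Its transition probability from $\sigma$ at stage $t-1$ to $\sigma'$ at stage $t$ is proportional to
$$(1+\lambda_t\sigma\sigma')(1+\zeta\sigma'),$$
where $\zeta\in(-1,1)$ summarizes the answers obtained in the subtree of the stage $t$ node. The conditional mean of $\sigma'$ is $(\lambda_t\sigma+\zeta)/(1+\lambda_t\sigma\zeta)$. As an affine function of $\sigma\in\{-1,1\}$, it has slope
$$\lambda_t\,\frac{1-\zeta^2}{1-\lambda_t^2\zeta^2}\in[0,\lambda_t].$$

Slopes multiply along the chain. Thus the sign $b$ revealed by a nonzero answer satisfies
$$|\operatorname{Cov}(\sigma_o,b\mid\mathcal H_k)|\le H/2,\qquad\operatorname{Var}(b\mid\mathcal H_k)\ge3/4.$$
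Since $b$ takes two values, $\mathbb E[\sigma_o\mid b,\mathcal H_k]$ is affine in $b$. Its conditional variance is the squared covariance divided by the variance of $b$, so it is at most $H^2/3$. It follows that
$$\mathbb E\big[(M_{k+1}-M_k)^2\mid\mathcal H_k\big]\le\frac{\pi H^2}3\,\mathbf 1_{\{\tau>k\}}.$$
Summing over $k$ and using (6), we get $\mathbb EM_\tau^2\le1/9$. Hence the output satisfies $\mathbb E[\sigma_o\hat u_1]=\mathbb E[M_\tau\hat u_1]\le1/3$.

*Step 5: conclusion.* The excess risk is always nonnegative, and $1-\sigma_o\hat u_1\le2$. By (8), the average excess risk is at least
$$2a_1\Big(\frac23-\frac2{12}\Big)=a_1 .$$
Some configuration of signs attains at least this average, and (6) completes the proof. ∎

Since $2-\theta_T=(r-4p)/(r-2p)$, Propositions 2 and 3 give the following result.

**Theorem 3.2.** For all $T\ge2$, $p>1$ and $r\in(pT,\infty]$, there is a program with $n\le2$ and $s=3$, satisfying Assumptions 2.1 and 2.2, such that
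$$\mathcal R(N)\ge cN^{-1/\gamma_*}\qquad\text{for all }N\ge1.$$
The bound already holds over the finitely supported laws in $\mathcal M_r$.

**Remark 2.** The signs in Step 2 form the broadcast process studied in [3]. The fact used in Step 4, that conditioning does not strengthen the influence along a path, is known for Ising models on trees [2]. What is specific to the LPM model is the choice of scales. A loss of amplitude $a_t$ has curvature of order $a_t^2$, so a correlation of order $a_t$ suffices to push the preceding decision to an endpoint. The resulting slope, of order $a_t^2$, limits the amplitude $a_{t-1}$. This repeated squaring produces the factor $2^{2-T}$ in (1).

## 4. Attainability of the lower bounds

We estimate differences of the recourse functions, with an error that decreases with their midpoint gap $J$.

In this section, each function $g$ is convex and lower semicontinuous on a known compact convex set, and its oscillation is bounded by a known constant. The function may depend on the unknown law and on known parameters, such as a history. All constants are uniform in these. Every run of a procedure uses fresh samples, so its guarantees hold conditionally on the past.

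**Definition 4.1.** Let $\gamma\ge0$.

(i) The function $g$ is *$\gamma$-comparable* if, given $y,y'$ and $\varepsilon\in(0,1]$, one can produce at cost $C\varepsilon^{-\gamma}$ an estimate $Z$ with
$$\mathbb E\big(Z-\Delta g(y,y')\big)^2\le C\varepsilon\big(\varepsilon+Jg(y,y')\big).$$

(ii) The function $g$ is *$\gamma$-solvable* if, given $\varepsilon\in(0,1]$, one can produce at cost $C\varepsilon^{-\gamma}$ a point $\hat y$ with
$$\mathbb E\big(g(\hat y)-\min g\big)^2\le C\varepsilon^2 .$$

Comparability is preserved by restriction to a compact convex subset and by addition of a known convex function.

### 4.1. Minimization by comparisons

The next proof combines interval elimination, as in [1], with a selection rule of Lepski's type [11]. It is arranged so that no logarithmic factor appears.

**Proposition 4.** For $\gamma>0$, every $\gamma$-comparable function on an interval is $\gamma$-solvable.

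*Proof.* We may assume that the interval $I_0$ is nondegenerate, that $0\le g\le1$, and that $g(y^*)=0$ for some $y^*$. Put $\rho_j=2^{-j}$, and let $K\ge0$ be minimal with $\rho_K\le\varepsilon$.

For $0\le j\le K$, a *comparison of level $j$* of $(y,y')$ is the median $Z_j(y,y')$ of nine independent estimates with accuracy $\varepsilon_j=\sqrt{\rho_j\rho_K}$. Call an estimate, or such a median, *correct* if its error is at most $(\rho_j+g(y)+g(y'))/10$.

We have $Jg(y,y')\le g(y)+g(y')$ and $\varepsilon_j\le\rho_j$. By Chebyshev's inequality, a single estimate is incorrect with probability at most $C\varepsilon_j/\rho_j=C2^{-(K-j)/2}$. An incorrect median requires five incorrect estimates, so its probability is at most $C2^{-5(K-j)/2}$. A correct comparison satisfies
$$0.9\,g(y)-1.1\,g(y')-0.1\rho_j\le Z_j(y,y')\le1.1\,g(y)+0.1\rho_j .\tag{9}$$

*Elimination.* Choose any $y_0\in I_0$. For $j=1,\dots,K$, divide $I_{j-1}$ into 48 intervals of equal length $\delta_j$. Compare all ordered pairs of grid points at level $j$. Let $A_j$ consist of the grid points $y$ with $Z_j(y,y')\le\rho_j/2$ for all grid points $y'$. If $A_j$ is empty, keep the previous point and interval. Otherwise, set
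$$y_j=\min A_j,\qquad I_j=[\min A_j-\delta_j,\ \max A_j+\delta_j]\cap I_{j-1}.$$

We claim that if all comparisons up to level $j$ are correct, then
$$y^*\in I_j,\qquad g(y_j)\le\rho_j,\qquad|\{y\in I_j:g(y)\le\rho_j\}|\ge|I_j|/3,\tag{10}$$
where $|\cdot|$ denotes length. This is true for $j=0$.

Assume (10) for $j-1$, and consider the interval $E=\{y\in I_{j-1}:g(y)\le\rho_j/4\}$. By convexity, $E$ contains the set $\{y\in I_{j-1}:g(y)\le\rho_{j-1}\}$ contracted towards $y^*$ by the factor $1/8$. Hence $|E|\ge2\delta_j$, and $E$ contains at least two grid points. By the upper bound in (9), all grid points of $E$ belong to $A_j$. Thus $y^*\in E\subseteq I_j$.

Comparing any $y\in A_j$ with a grid point of $E$, the lower bound in (9) gives $0.9\,g(y)\le0.875\rho_j$. Therefore $g\le\rho_j$ on the convex hull of $A_j$. This hull has length at least $\delta_j$, and hence at least $|I_j|/3$. This proves (10).

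*Selection.* For all $0\le i<j\le K$, compare $(y_j,y_i)$ at level $i$. Call $j$ *admissible* if $Z_i(y_j,y_i)\le\rho_i$ for all $i<j$. Output the point $\hat y$ with the largest admissible index.

Suppose that all comparisons of levels at most $k$, in both phases, are correct. By (9) and (10), the index $k$ is admissible. Thus either $\hat y=y_k$ or $Z_k(\hat y,y_k)\le\rho_k$. In both cases $g(\hat y)\le3\rho_k$.

There are at most $C(1+K-i)$ comparisons of level $i$. A union bound gives
$$\operatorname{Prob}\{g(\hat y)>3\rho_k\}\le C(1+K-k)\,2^{-5(K-k)/2}.$$
Consequently,
$$\mathbb E\,g(\hat y)^2\le9\rho_K^2+\sum_{k=1}^K9\rho_{k-1}^2\operatorname{Prob}\{g(\hat y)>3\rho_k\}\le C\rho_K^2\sum_{l\ge0}(1+l)2^{-l/2}\le C\varepsilon^2.$$
The cost is at most $C\rho_K^{-\gamma}\sum_{l\ge0}(1+l)2^{-\gamma l/2}\le C\varepsilon^{-\gamma}$. ∎

**Proposition 5.** Let $\gamma>0$, and let $g$ be $\gamma$-comparable on a subset of $\mathbb R^n$. Then $g$ is $\gamma$-solvable. If $Y$ is a known multifunction as in Lemma 2.4, then $\bar g$ is $\gamma$-comparable.

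*Proof.* Suppose first that the restrictions of $g$ to the sets $Y(x)$ are $\gamma$-solvable. Given $x,x'$, solve on $Y(x)$ and $Y(x')$ with accuracy $\varepsilon$. The resulting points $y,y'$ satisfy $\mathbb Ed^2\le C\varepsilon^2$, with $d$ as in Lemma 2.4. Estimate $\Delta g(y,y')$ with accuracy $\varepsilon$. By that lemma, the estimate $Z$ satisfies
$$\mathbb E(Z-\Delta\bar g)^2\le2\,\mathbb Ed^2+C\varepsilon(\varepsilon+J\bar g+\mathbb Ed)\le C\varepsilon(\varepsilon+J\bar g).$$
So $\bar g$ is $\gamma$-comparable. In particular, the first assertion implies the second.

We prove the first assertion by induction on $n$, the case $n=1$ being Proposition 4. Write $y=(z,u)$ with $u\in\mathbb R$, and let $\bar g(z)=\min_ug(z,u)$. The fibres are intervals, so Proposition 4 and the preceding paragraph show that $\bar g$ is $\gamma$-comparable. By induction it is $\gamma$-solvable. Solve for $\hat z$, and then solve on the fibre over $\hat z$. The final optimality gap is the sum of the two gaps, each of which has second moment at most $C\varepsilon^2$. ∎

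### 4.2. Passing to the previous stage

We now use a multilevel estimator [4] with two modifications. Its coarsest accuracy is $\sqrt\varepsilon$, and it selects children with probability proportional to the size of their losses.

**Proposition 6.** Let $t\ge2$. Suppose that $V_t/S_t$ is $\gamma$-comparable, where $0\le\gamma<\max\{2,\theta_t\}$. Then $W_{t-1}/S_{t-1}$ is $\max\{\theta_t,1+\gamma/2\}$-comparable.

*Proof.* Fix a history $\xi^{t-1}$ and two decisions, at which all increments and gaps below are evaluated. For a random child $\xi^t$, put $\kappa=S_t/S_{t-1}$ and $g=V_t/S_t$. Then $F:=W_{t-1}/S_{t-1}$ satisfies
$$\Delta F=\mathbb E[\kappa\,\Delta g],\qquad JF=\mathbb E[\kappa\,Jg].$$
By Proposition 1, $|\Delta g|\le C$ and $(\Delta g)^2\le CJg$. Let $B=\lceil\Lambda^{pT}\varepsilon^{1-\theta_t}\rceil$. From (4),
$$\mathbb E\kappa\le C,\qquad\mathbb E[\kappa\mathbf 1_{\{\kappa>B\}}]\le C\varepsilon .\tag{11}$$
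For $r<\infty$ the second bound uses $(\theta_t-1)(q_t-1)=1$. For $r=\infty$ its left side is zero.

*The estimator.* Put $e_k=2^{-k}\sqrt\varepsilon$, and let $K\ge0$ be minimal with $e_K\le\varepsilon$. Then $e_K\ge\varepsilon/2$ and $4^K\le4/\varepsilon$. At a child, let $Z(e)$ denote an estimate of $\Delta g$ with accuracy $e$. Define
$$Y_0=Z(e_0),\qquad Y_k=Z(e_k)-Z(e_{k-1})\quad(1\le k\le K).$$
We have
$$\mathbb E[Y_k^2\mid\xi^t]\le C4^{-k}(\varepsilon+Jg)\qquad(0\le k\le K).\tag{12}$$
For $k=0$, this follows from $(\Delta g)^2\le CJg$ and $e_0^2=\varepsilon$. For $k\ge1$, the left side is at most $Ce_k(e_k+Jg)$, and $e_k\le2e_k^2/\varepsilon=2\cdot4^{-k}$.

A *trial of level $k$* draws a child. With probability $\kappa\mathbf 1_{\{\kappa\le B\}}/B$, it computes and returns $Y_k$. Otherwise it returns $0$. Fix $\delta\in(0,1)$, to be specified below, and put
$$m_k=\big\lceil2^{-(2-\delta)k}/\varepsilon\big\rceil\le5\cdot2^{-(2-\delta)k}/\varepsilon .$$
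Let $U_k$ be the sum of $m_kB$ independent trials of level $k$, divided by $m_k$. Our estimate is $U=\sum_{k=0}^KU_k$, with independent levels.

*Error.* The expectations telescope to $\mathbb EU=\mathbb E[\kappa\mathbf 1_{\{\kappa\le B\}}Z(e_K)]$. By (11) and the Cauchy–Schwarz inequality,
$$(\mathbb EU-\Delta F)^2\le C\varepsilon^2+2\,\mathbb E\kappa\cdot\mathbb E\big[\kappa(Z(e_K)-\Delta g)^2\big]\le C\varepsilon(\varepsilon+JF).$$
By (12),
$$\operatorname{Var}U\le\sum_{k=0}^K\frac{\mathbb E[\kappa Y_k^2]}{m_k}\le C\varepsilon(\varepsilon+JF)\sum_{k\ge0}2^{-\delta k}.$$

*Cost.* At level $k$ we draw $m_kB$ children, and compute $Y_k$ at no more than $m_k\mathbb E\kappa$ of them on average. The total cost is at most
$$\sum_{k=0}^Km_k\big(B+Ce_k^{-\gamma}\big)\le C\varepsilon^{-\theta_t}+C\varepsilon^{-1-\gamma/2}\sum_{k=0}^K2^{(\gamma-2+\delta)k}.$$
If $\gamma<2$, choose $\delta<2-\gamma$, so that the last sum is bounded. If $2\le\gamma<\theta_t$, choose $\delta\le2(\theta_t-\gamma)$. The last term is then at most $C\varepsilon^{-\gamma-\delta/2}\le C\varepsilon^{-\theta_t}$. ∎

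**Theorem 4.2.** Let $T\ge2$, $p>1$ and $r\in(pT,\infty]$. For every program satisfying Assumptions 2.1 and 2.2, there is a constant $C$, depending on the program, $r$ and $\Lambda$, such that
$$\mathcal R(N)\le CN^{-1/\gamma_*}\qquad\text{for all }N\ge1.$$
By Theorem 3.2, this order cannot be improved in general.

*Proof.* Define $\gamma_T=0$ and $\gamma_{t-1}=\max\{\theta_t,1+\gamma_t/2\}$. If $r<\infty$, then $\theta_2>\dots>\theta_T$. If $r=\infty$, all $\theta_t$ equal one. In both cases, backward induction gives $\gamma_t<\max\{2,\theta_t\}$ for $t\ge2$.

The function $V_T/S_T$ is known exactly, so it is $0$-comparable. Suppose that $V_t/S_t$ is $\gamma_t$-comparable. By Proposition 6, $W_{t-1}/S_{t-1}$ is $\gamma_{t-1}$-comparable, and hence so is $G_{t-1}/S_{t-1}$. If $t\ge3$, Proposition 5 gives the same for $V_{t-1}/S_{t-1}$. The required bounds on the oscillations follow from Proposition 1 and (4).

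Thus $G_1$ is $\gamma_1$-comparable, and by Proposition 5 it is $\gamma_1$-solvable. Taking $\varepsilon$ of order $N^{-1/\gamma_1}$ gives $\mathcal R(N)\le CN^{-1/\gamma_1}$. For small $N$, any feasible decision will do.

It remains to identify $\gamma_1$. Unrolling the recursion and using $\theta_T\ge1$, we find
$$2-\gamma_1=\min_{2\le t\le T}2^{2-t}(2-\theta_t).$$
If $\theta_2\ge2$, the minimum is attained at $t=2$. Otherwise, $2-\theta_t$ is a positive concave function of the real variable $t\in[2,T]$. The expression being minimized is then log-concave, so its minimum is attained at $t=2$ or $t=T$. In both cases,
$$\gamma_1=\max\{\theta_2,\ 2-2^{2-T}(2-\theta_T)\}=\gamma_*.\qquad∎$$

**Remark 3.** We note three consequences of formula (1).

(i) For $pT<r\le2pT$, the exact rate is $N^{-(1-pT/r)}$, as Theorem 3.1 suggests. At $r=pT+1$, it reproduces the exponent $1/(pT+1)$ of [8].

(ii) The rate is faster than $N^{-1/2}$ exactly when $r>2pT$. For $p=1$ this is impossible in general. The model then contains linear expected losses, for which the lower bound $N^{-1/2}$ is classical [13].

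(iii) For $r=\infty$, the worst-case number of samples needed for accuracy $\varepsilon$ is of exact order $\varepsilon^{-(2-2^{2-T})}$. It is $\varepsilon^{-3/2}$ for three stages, although the stability exponent is one for every horizon.

**Remark 4.** The upper bound uses the LPM form only through convexity and (5). Suppose instead that the data are bounded and the stage losses are bounded, nonnegative, $L_0$-Lipschitz and $\mu_0$-strongly convex. Then $(\Delta\ell_t)^2\le(4L_0^2/\mu_0)J\ell_t$, and the same proof with $S_t=1$ gives the cost $O(\varepsilon^{-(2-2^{2-T})})$. In fixed dimension and for $T\ge3$, this improves the exponent obtained in [10]. Unlike those of [10], however, our constants grow very rapidly with $n$, and we make no claim of practical efficiency.

## 5. The distributionally robust counterpart

The robust model of [8] replaces each expectation in (2) by its supremum over an ambiguity set. We take $T=2$ and a total variation ball of fixed radius around the unknown law. For $\varrho\in(0,1)$, the objective is
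$$F_{\mathbb P}(x_1)=\ell_1(x_1)+\sup\big\{\mathbb E_{\mathbb Q}[V_2(x_1,\xi^2)]:\ \mathbb D_{TV}(\mathbb Q,\mathbb P)\le2\varrho\big\},$$
where $\mathbb Q$ ranges over laws on $\Xi^2$. For bounded data, the nominal model has stability exponent one and rate $N^{-1}$. Both are lost here.

**Theorem 5.1.** For every $p>1$ and $\varrho\in(0,1)$, there is a two-stage program with three scenarios, satisfying Assumptions 2.1 and 2.2, and a constant $c=c(p,\varrho)>0$ with the following properties.

(i) There are laws $\mathbb P_0\ne\mathbb P_1$, with $\mathbb D_\triangle(\mathbb P_0,\mathbb P_1)$ arbitrarily small, for which the minimizer $x^0$ of $F_{\mathbb P_0}$ satisfies
$$F_{\mathbb P_1}(x^0)-\min F_{\mathbb P_1}\ge c\,\mathbb D_\triangle(\mathbb P_0,\mathbb P_1)^{1/2}.$$

(ii) For $N\ge1$, every method of cost at most $N$ has $\mathbb E[F_{\mathbb P}(\hat x_1)-\min F_{\mathbb P}]\ge cN^{-1/2}$ for some $\mathbb P$.

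*Proof.* Use Example 1 with $X_1=[0,1]$ and $\Xi_2=\{(1,0,1),(-1,2,1),(0,2,1)\}$. The three losses are $x_1^p\le(2-x_1)^p\le2^p$. Put $K=2\cdot4^p$. For $0<\delta\le(1-\varrho)/(2+2K)$ and $i=0,1$, let
$$\mathbb P_i=\big(\varrho+iK\delta,\ \ \delta,\ \ 1-\varrho-(1+iK)\delta\big).$$
A worst-case law moves mass $\varrho$ from the first scenario to the third. Thus
$$F_{\mathbb P_i}(x_1)=iK\delta x_1^p+\delta(2-x_1)^p+\text{const}.$$
If $x_1\le1/2$, then $F_{\mathbb P_0}(x_1)-F_{\mathbb P_0}(1)\ge\delta/2$. If $x_1\ge1/2$, then
$$F_{\mathbb P_1}(x_1)-F_{\mathbb P_1}(0)\ge(K2^{-p}-2^p)\delta\ge\delta/2 .$$

The $\chi^2$-divergence of $\mathbb P_1$ from $\mathbb P_0$ is
$$K^2\delta^2\Big(\frac1\varrho+\frac1{1-\varrho-\delta}\Big)\le C\delta^2 .$$
It bounds both $\mathbb D_\triangle$ and the Kullback–Leibler divergence. Since $x^0=1$, assertion (i) follows.

By the chain rule, the Kullback–Leibler divergence between the two laws of the method's observations is at most $CN\delta^2$. Take $\delta$ to be a small multiple of $N^{-1/2}$. Pinsker's inequality then shows that the two probabilities of $\{\hat x_1\le1/2\}$ differ by at most $1/2$. Under one of the two laws, the excess is therefore at least $\delta/2$ with probability at least $1/4$. This proves (ii). ∎

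## 6. Conclusions

For LPM objectives of order $p>1$, we have obtained a sharp second-order stability estimate and the exact worst-case sampling rate $N^{-1/\gamma_*}$ under the conditional moment bound (3). Two constructions determine this rate. A rare event at the second stage dominates for heavy tails. Hidden signs at the intermediate stages dominate for light tails when $T\ge3$. The gain from curvature can be lost in the robust counterpart.

Two questions remain open. Our lower bounds also hold under an unconditional moment bound of the kind used in [8], but our upper bound uses (3), and we do not know whether the exponent is the same without it. We have also not determined the optimal dependence of the constants on the dimension and the horizon.
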